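# Optimal signal strength for biomarker selection based on the weighted Youden index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagnostic panels are often built by choosing a few biomarkers out of many and combining them linearly. Sun et al. (2025) do this with a penalized, smoothed weighted Youden index, and they state an oracle property for a fixed coefficient vector. We determine, up to constant factors, how large the nonzero coefficients must be for any method to find them. With $n$ subjects, $p$ candidate biomarkers, $s$ relevant ones and densities of smoothness $\beta>1$, the minimax signal strength for exact selection is
$$
\Big(\frac{\log p}{n}\Big)^{\frac{\beta}{2\beta+1}}+\Big(\frac sn\Big)^{\frac{\beta^2}{2\beta+1}}\log^{-\beta/2}\Big(e+\frac{s^\beta}{n^{\beta-1}\log p}\Big).
$$
This holds when $s\le p/16$ and $s\log(ep/s)$ is at most $n$ divided by a power of $\log n$. We also find the threshold for making fewer than $k$ selection errors. One selector attains all these thresholds without knowing $s$, $k$ or the signal strength. When $s=o(n^{1-1/\beta})$, refitting on the selected panel gives sparsity and asymptotic normality at the optimal signal strength.

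## 1. Introduction

A single biomarker seldom separates diseased from healthy subjects well enough for clinical use, while a large panel is costly and hard to interpret. One therefore looks for a sparse linear score and a cutoff. The weighted Youden index is a natural criterion for this search, because it lets the clinician set the relative importance of sensitivity and specificity.

Earlier theory falls into two groups. The first concerns low-dimensional rules. Direct maximization of the empirical criterion has cube-root asymptotics (Kim and Pollard, 1990). Kernel smoothing gives a normal limit and the rate $n^{-\gamma}$, where $\gamma=\beta/(2\beta+1)$ and $\beta$ is the smoothness (Horowitz, 1992).

The second group concerns sparse rules in high dimension. Feng, Ning and Zhao (2022), whose framework includes the Youden index, obtain the Euclidean rate $(s\log p/n)^\gamma$ and show that it is optimal up to a logarithm. Chen et al. (2024) obtain the rate $\sqrt s(\log p/n)^\gamma$ in a distributed binary response model. Mukherjee, Banerjee and Ritov (2021) study the unsmoothed criterion under a margin condition. Feng et al. (2024) test a single coefficient, assuming that a high-dimensional decorrelation vector can be estimated in $\ell_1$ norm. Thresholding the best of these Euclidean bounds recovers the panel when its coefficients exceed a multiple of $(s\log p/n)^\gamma$. To our knowledge, the signal strength that selection actually requires has not been determined.

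Most recently, Sun et al. (2025, Theorems 5 and 6) added the SCAD penalty to a smoothed weighted Youden index. Their main theorem states that some local maximizer is sparse and asymptotically normal. It is formulated for a fixed coefficient vector, so it does not address weak signals or growing panels. It uses a $\sqrt n$ normalization, but its covariance grows like $1/h$ as the bandwidth $h$ tends to zero.

We prove an oracle property in which the panel may grow polynomially, the number of candidates may grow almost exponentially, and the signal condition is optimal up to a constant. The optimal condition has three notable features.

1. Exact selection is possible at signal strength $(\log p/n)^\gamma$ if and only if $s=O\{n^{1-1/\beta}(\log p)^{1/\beta}\}$. In this range the thresholding condition above improves by the factor $s^\gamma$.
2. For larger panels a second term takes over. We find its exact order, including its logarithmic factor.
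3. Tolerating $k$ errors lowers the threshold by a power of $k$. In the Gaussian sequence model, by contrast, the thresholds for exact and almost full recovery differ only through logarithms (Butucea et al., 2018).

These results are attained by a new estimator, not by the SCAD maximizer. It combines several known devices. Newton steps on a smoothed score are used by Chen et al. (2024). The use of independent estimates inside a Taylor expansion, with separate control of their norms and their linear functionals, follows Koltchinskii and Li (2023). They treat known smooth functionals of a regularly estimable parameter, where an analogous two-term rate appears. Pairing fine resolutions with coarse ones goes back at least to Robins et al. (2008), and polynomials of logarithmic degree to Lepski, Nemirovski and Spokoiny (1999). Selection by pairwise tests follows Birgé (2006). The difficulty here is that both the function to be expanded and its argument must be estimated at nonparametric rates.

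Section 2 gives the model and an estimator for a given panel. Section 3 gives the selector, the matching lower bound and the oracle property. Section 4 discusses limitations. All proofs are in the supplementary material at the end.

## 2. Preliminaries

### 2.1 Notations

We observe independent random samples of $n_0$ healthy and $n_1$ diseased subjects. Let $n=n_0+n_1\ge3$, and assume $\min(n_0,n_1)\ge\rho n$ for a fixed $\rho>0$. As in Horowitz (1992) and Feng et al. (2022), the scale of the score is fixed by giving coefficient one to an anchor biomarker $U$. The other biomarkers form $Z=(1,Z_1,\dots,Z_p)^T$. A subject tests positive if $U>\theta^TZ$, so $\theta_0$ is the cutoff.

Let $\mathbb E_0$ and $\mathbb E_1$ denote expectation in the healthy and diseased groups. For a fixed weight $\pi\in(0,1)$, put
$$
\mu[\cdot]=(1-\pi)\mathbb E_0[\cdot]-\pi\mathbb E_1[\cdot],\qquad F(\theta)=\mu[\mathbb I(U\le\theta^TZ)].
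$$
The weighted Youden index $2\{\pi Se+(1-\pi)Sp\}-1$ of the rule equals $2F(\theta)+2\pi-1$.

Fix $\beta>1$ and write
$$
\gamma=\frac{\beta}{2\beta+1},\qquad \alpha=\min(\beta-1,1),\qquad \ell=\lceil\beta\rceil,\qquad \varpi=\frac{\beta(\beta+1)(2\beta+1)}{\alpha}.
$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We use three conditions, with fixed constants $L,\kappa>0$.

**(C1)** In each group, $\mathbb E\exp\{(v^TZ)^2/L^2\}\le2$ for all unit vectors $v$.

**(C2)** In each group, $U$ has a conditional density $f(u\mid z)$ given $Z=z$. This density and its first $\ell-1$ derivatives in $u$ are bounded by $L$. The last derivative is Hölder continuous with exponent $\beta-\ell+1$ and constant $L$.

**(C3)** There is a $\theta^*$ such that $F(\theta^*)-F(\theta)\ge\kappa\min(\|\theta-\theta^*\|^2,1)$ for all $\theta$.

We assume no single-index model, no irrepresentable condition and no sparsity of the inverse Hessian. The relevant panel is $S=\{j\ge1:\theta_j^*\ne0\}$. Let $\mathcal P(s,a)$ be the class of models satisfying (C1)–(C3) with $|S|\le s$ and $|\theta^*_j|\ge a$ for all $j\in S$.

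Our rates are expressed through
$$
\psi(s,t)=\Big(\frac tn\Big)^\gamma+\Big(\frac sn\Big)^{\beta\gamma}\log^{-\beta/2}\Big(e+\frac{s^\beta}{n^{\beta-1}t}\Big).
$$

Fix a real, even Schwartz function $K$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Put $K_b(u)=K(u/b)/b$. The constants $c$ and $C$ may change from line to line. They, and all tuning constants, depend only on $(\beta,L,\kappa,\pi,\rho,K)$.

### 2.2 Estimation

Fix a panel $E\subseteq\{1,\dots,p\}$ and a number $t\ge2$. Discard the biomarkers outside $E$, so that $Z$ and $\theta$ have dimension $d=|E|+1$. Set
$$
D=d+t,\quad H=(D/n)^{1/(2\beta+1)},\quad r=H^\beta,\quad \Gamma=\frac{nr^{2\beta+1}}t=\frac{D^\beta}{n^{\beta-1}t},\quad Q=\lceil2\beta^2/\alpha\rceil+1.
$$
The sample is split into disjoint folds, each containing a fixed fraction of both groups. Their number depends only on $\beta$. We write $\hat\mu$ for the empirical version of $\mu$ on a fold. Each use of $\hat\mu$ below takes a new fold.

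**Stage 1: a pilot.** Let $\bar\theta$ be a measurable maximizer of $\hat\mu[\mathbb I(U\le\theta^TZ)]$. Let $M$ be the Moore–Penrose inverse of
$$\hat V=-\hat\mu[ZZ^TK_H'(\bar\theta^TZ-U)].$$
Starting from $\bar\theta$, apply the update $\theta\mapsto\theta+M\hat\mu[ZK_H(\theta^TZ-U)]$ a total of $Q$ times. Call the result $\tilde\theta$, and put $R=\tilde\theta^TZ-U$.

**Stage 2: a multiscale correction.** We define families $\{\xi_q(h):r\le h\le H\}$ of estimators of $\delta=\theta^*-\tilde\theta$, beginning with $\xi_0\equiv0$. To construct $\xi_q$, compute $\ell$ copies $\xi^{(1)},\dots,\xi^{(\ell)}$ of the family $\xi_{q-1}$ on disjoint sets of folds, all with the same pilot. For a given $h$, put
$$
I=\lfloor\log_2(H/h)\rfloor,\qquad b_i=2^ih,\qquad g_i=\max(h,Hr/b_i),\qquad 0\le i\le I.
$$
Define
$$
\mathcal W(b,g)=\sum_{j=1}^{\ell}\frac{K_b^{(j)}(R)}{j!}\prod_{m=1}^jZ^T\xi^{(m)}(g),
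$$
$$
W=K_h(R)+\sum_{i<I}\{\mathcal W(b_i,g_i)-\mathcal W(b_{i+1},g_i)\}+\mathcal W(b_I,g_I).
$$
With $\bar W=W\,\mathbb I\{|W|\le(hH)^{-1}\}$, set
$$
\xi_q(h)=\xi^{(1)}(g_I)+M\hat\mu[Z\bar W].
$$
The same folds serve for every $h$. The output is $\hat\theta(h)=\tilde\theta+\xi_Q(h)$.

The weight $W$ imitates the unavailable weight $K_h(\theta^{*T}Z-U)$. Its fine components receive estimates of $\delta$ with small variance. Its coarse components receive estimates with small bias.

**Stage 3: bandwidths below the pilot error.** Let $c_*$ be small, and let $C_*$ and $\Gamma_*$ be large. If $\Gamma\le\Gamma_*$, put
$$\hat\theta^{E,t}=\hat\theta(h),\qquad h=\max\{r,(t/n)^{1/(2\beta+1)}\}.$$
Otherwise put
$$
N=\lfloor c_*\log\Gamma\rfloor,\qquad h=rN^{\beta/2},\qquad b=C_*rN^{-1/2}.
$$
Let $K^{[1]}=K_{H/2}$, and let $K^{[l]}=K_{2^{-l}H}-K_{2^{1-l}H}$ for $l\ge2$. Split one new fold into $N$ nearly equal parts within each group. On part $i$, compute $\hat\delta^{(i)}_l=M\hat\mu[ZK^{[l]}(R)]$ for all $l\le N$.

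Let $\mathcal L$ be the set of sequences $(l_1,\dots,l_j)$ of positive integers with sum at most $N$. It includes the empty sequence and has $2^N$ elements. Define
$$
W^\sharp=\sum_{(l_1,\dots,l_j)\in\mathcal L}\frac{(K_h-K_b)^{(j)}(R)}{j!}\prod_{i=1}^jZ^T\hat\delta^{(i)}_{l_i},
$$
$$
\hat\theta^{E,t}=\hat\theta(h)-M\hat\mu\Big[ZW^\sharp\,\mathbb I\big\{|W^\sharp|\le\sqrt{n/(tb)}\big\}\Big].
$$

### 2.3 Properties of the estimator

**Theorem 1 [Accuracy on Blocks of Coefficients].** *The tuning constants and constants $c_0,C_0>0$ can be chosen so that the following holds. Assume (C1)–(C3), $S\subseteq E$ and $D\le c_0n/(\log n)^\varpi$. Then, for every $J\subseteq E$ with $|J|\le t$,*
$$
\mathbb P\big\{\|(\hat\theta^{E,t}-\theta^*)_J\|>C_0\psi(D,t)\big\}\le Ce^{-t}.
$$

The pilot has error of order $(D/n)^\gamma$. On a small block of coefficients, the dimension enters only through the $\beta$th power of this error, reduced further by a logarithm.

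## 3. Biomarker selection by pairwise comparison

For $1\le j\le p$, put $t_j=j\log(ep/j)$. Let $\bar s$ be the largest integer $s\le p$ satisfying
$$
9t_s\le c_0n/(\log n)^\varpi. \tag{1}
$$
The candidate panels are the subsets of $\{1,\dots,p\}$ with at most $\bar s$ elements.

Take two distinct candidates and label them $A$ and $B$ so that $|A|\ge|B|$, breaking ties by a fixed rule. Apply Section 2.2 with $E=A\cup B$ and $t=3t_{|A\triangle B|}$. We say that $A$ beats $B$ if
$$
\|\hat\theta^{E,t}_{A\setminus B}\|>C_0\psi(D,t),
$$
and that $B$ beats $A$ otherwise. The selected panel $\hat S$ is a candidate that minimizes
$$
\mathcal D(A)=\max\{|A\triangle B|:B\text{ beats }A\},
$$
where an empty maximum is zero.

### 3.1 Sampling properties and oracle properties

The critical signal strength for making fewer than $k$ errors is
$$
a_k=k^{-1/2}\psi(s,t_k).
$$
Exact selection is the case $k=1$.

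**Theorem 2 [Sufficient Signal Strength].** *There is a constant $C_1$ such that, if (1) holds, $1\le k\le s$ and $a\ge C_1a_k$, then*
$$
\sup_{\mathcal P(s,a)}\mathbb P(|\hat S\triangle S|\ge k)\le Ce^{-t_k}.
$$

The next theorem shows that every method fails once the signal is lower by a constant factor.

**Theorem 3 [Necessary Signal Strength].** *There are positive constants $L_0,\kappa_0,c_1$, depending only on $(\beta,\pi)$, with the following property. Let $L\ge L_0$, $\kappa\le\kappa_0$, $1\le k\le s/4$, $s\le p/16$ and $t_s\le n$. If $0<a\le c_1a_k$, then every selector $\check S$ satisfies*
$$
\inf_{\mathcal P(s,a)}\mathbb P(|\check S\triangle S|<k)\le3e^{-t_k/16}.
$$

Together, the two theorems give the threshold in the abstract. For example, when $\beta=2$ it is
$$
\Big(\frac{\log p}n\Big)^{2/5}+\frac{(s/n)^{4/5}}{\log\{e+s^2/(n\log p)\}},
$$
and the regime changes at $s\asymp\sqrt{n\log p}$. For general $\beta$, in the regime $s^\beta=O(n^{\beta-1}t_k)$ we have
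$$a_k\asymp k^{-1/(4\beta+2)}\{\log(ep/k)/n\}^\gamma .$$

Theorem 3 also excludes uniform $\sqrt n$-consistency for a fixed, sufficiently large $p$, since such an estimator could be thresholded. This agrees with the known estimation bounds, and it explains the normalization $\sqrt{nh}$ below.

To estimate the coefficients, apply Stages 1 and 2 with $E=\hat S$, $t=\log n$ and a bandwidth $h$. Reserve half of each group for the last fold of Stage 2, dropping one subject from any group of odd size. Repeat with the two halves exchanged. Let $\hat\theta$ be the average of the two results, with zeros outside $\{0\}\cup\hat S$. Set $\hat\theta=0$ if $h\notin[r,H]$.

In the next statement, vectors and matrices are restricted to $\{0\}\cup S$. Put $V=-\nabla^2F(\theta^*)$ and
$$
\Sigma=\Big(\int K^2\Big)\Big\{\frac{n(1-\pi)^2}{n_0}\mathbb E_0[ZZ^Tf(\theta^{*T}Z\mid Z)]+\frac{n\pi^2}{n_1}\mathbb E_1[ZZ^Tf(\theta^{*T}Z\mid Z)]\Big\}.
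$$

**Theorem 4 [Sparsity and Asymptotic Normality].** *Let $n,p\to\infty$ along a sequence of models in $\mathcal P(s,a)$. Assume (1), $a\ge C_1a_1$ and $s=o(n^{1-1/\beta})$. Choose $h$ such that*
$$
\{(s+\log n)/n\}^\gamma=o(h),\qquad h=O(n^{-1/(2\beta+1)}).
$$
*Then the following hold.*

*(a) Sparsity: $\mathbb P(\hat S=S)\to1$.*

*(b) Asymptotic normality: for any deterministic sequence of unit vectors $v$,*
$$
\frac{\sqrt{nh}\;v^T(\hat\theta-\theta^*-B_h)}{(v^TV^{-1}\Sigma V^{-1}v)^{1/2}}\xrightarrow{d}\mathcal N(0,1),
$$
*where $B_h=V^{-1}\mu[ZK_h(\theta^{*T}Z-U)]$ satisfies $\|B_h\|\le Ch^\beta$. The denominator is bounded away from zero and infinity.*

The condition on $s$ leaves room for a bandwidth with $nh^{2\beta+1}\to0$, in which case $B_h$ can be dropped. The choice $h\asymp n^{-1/(2\beta+1)}$ estimates each coefficient at the fixed-dimensional rate $n^{-\gamma}$.

The proof of Theorem 2 is unchanged if $p$ is replaced by a larger number in the definition of $t_j$. Using $\max(p,\log n)$ extends Theorem 4 to a fixed number of biomarkers, the setting of Sun et al. (2025).

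## 4. Discussion

We have found the order of the weakest coefficients that can be selected under the weighted Youden criterion. When $s=o(n^{1-1/\beta})$, the full oracle property holds at this same signal strength. For larger panels, the uncertainty in the other coefficients blurs the decision boundary, and this produces the second term of the threshold.

The results have limitations. The procedure needs an anchor biomarker, the smoothness $\beta$ and bounds on the class constants. It searches over panels and is not a polynomial-time method. We have not determined the sharp constant in the threshold or optimized the power of $\log n$ in (1). We also leave open the range of $s$ in which a SCAD estimator, or any efficient algorithm, attains the same threshold.

## Supplementary material

### A. Standard facts

Write $\|\cdot\|_x$ for the $L_x$ norm of a random variable. The letter $v$ denotes a deterministic unit vector. In Sections A–C, $\mathbb E$ integrates over one new subject from either group, with all estimators held fixed. We abbreviate $f(u\mid Z)$ to $f(u)$. Inside $\mu$, each group uses its own density.

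**Nets.** The unit sphere of $\mathbb R^m$ has a $1/2$-net of size at most $5^m$, and $\|Y\|$ is at most twice the maximum of $|v^TY|$ over this net. Hence a random vector $Y\in\mathbb R^m$ satisfies
$$
\big\|\,\|Y\|\,\big\|_x\le10\sup_v\|v^TY\|_x\qquad(x\ge m). \tag{2}
$$
Similarly, the operator norm of a matrix is at most twice the maximum of its bilinear form over $1/4$-nets, which have size at most $9^m$ in dimension $m$ (Vershynin, 2018, Chapter 4).

**Bernstein's inequality.** Suppose that independent variables $X_i$ satisfy $\sum_iE|X_i|^m\le m!\,A_1^2A_2^{m-2}$ for all integers $m\ge2$. Then, for $x\ge1$, their centered sum is bounded in absolute value by
$$
C(A_1\sqrt x+A_2x) \tag{3}
$$
with probability at least $1-2e^{-x}$. Its $L_x$ norm is also bounded by (3). See Boucheron et al. (2013, Theorems 2.3 and 2.10).

**Kernel bounds.** The kernel integrates to one, and all its moments of positive order vanish. Put $f_b=K_b*f$. By Taylor's theorem and (C2),
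$$
\sup|f_b^{(j)}-f^{(j)}|\le Cb^{\beta-j}\quad(0\le j<\ell),\qquad
\sup|f_b^{(j)}|\le Cb^{\beta-j}\quad(j=\ell,\ell+1). \tag{4}
$$
For the second bound, put $\ell-1$ derivatives on $f$ and use that the derivatives of $K$ integrate to zero. For every $\theta$,
$$
\mathbb E\{K_b^{(j)}(\theta^TZ-U)\mid Z\}=f_b^{(j)}(\theta^TZ),\qquad
\mathbb E\{|K_b^{(j)}(\theta^TZ-U)|^m\mid Z\}\le C^mb^{1-m(j+1)}. \tag{5}
$$
The identity holds for all $j$, and the inequality for $j\le\ell$ and $m\ge1$.

**Curvature.** We have $\nabla F(\theta)=\mu[Zf(\theta^TZ)]$ and $\nabla^2F(\theta)=\mu[ZZ^Tf'(\theta^TZ)]$. The function $f'$ is $\alpha$-Hölder. On any panel containing $S$, with $V=-\nabla^2F(\theta^*)$, conditions (C1)–(C3) therefore give
$$
\nabla F(\theta^*)=0,\qquad 2\kappa\,\mathrm{Id}\preceq V\preceq C\,\mathrm{Id},\qquad\|\nabla^2F(\theta)+V\|\le C\|\theta-\theta^*\|^\alpha. \tag{6}
$$

### B. The first two stages

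In this section $S\subseteq E$ and $D\le c_0n$, with $c_0$ sufficiently small.

**Lemma 1.** *With probability at least $1-Ce^{-D}$,*
$$
\|M\|\le C,\qquad\|M-V^{-1}\|\le CH^{\alpha/2},\qquad\|\delta\|\le Cr. \tag{7}
$$

*Proof.* For a class of sets of VC dimension $O(d)$, the expected uniform deviation of the empirical measure is $O(\sqrt{d/n})$ (Vershynin, 2018, Theorem 8.3.23). Apply this to halfspaces and use the bounded differences inequality. With probability at least $1-Ce^{-D}$, the empirical criterion is uniformly within $C\sqrt{D/n}$ of $F$. Then (C3) gives
$$\|\bar\theta-\theta^*\|\le C(D/n)^{1/4}\le CH^{1/2}.$$

By (4) and (6), the mean of $\hat V$ given $\bar\theta$ is within $CH^{\alpha/2}$ of $V$. By (5) and (C1), the summands of a bilinear form of $\hat V$ at unit vectors have $m$th absolute moment at most $C^mm!H^{1-2m}$. Thus (3) and a net bound the deviation from the mean by
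$$C\{\sqrt{D/(nH^3)}+D/(nH^2)\}\le CH^{\beta-1},$$
with probability at least $1-Ce^{-D}$. This proves the first two claims.

In the same way, given the current iterate $\theta$, the next empirical score is within
$$C\{H^\beta+\sqrt{D/(nH)}+D/(nH)\}\le Cr$$
of $\nabla F(\theta)$, with probability at least $1-Ce^{-D}$. By (6), an update takes an error $y\le CH^{1/2}$ to an error at most
$$C(H^{\alpha/2}y+y^{1+\alpha}+r)\le C(H^{\alpha/2}y+r).$$
Since $Q$ is fixed and $Q\alpha/2\ge\beta$, the final error is at most $Cr$. ∎

Until the end of Section C, we condition on a pilot satisfying (7).

**Lemma 2.** *For $r\le h\le H$,*
$$
\hat\theta(h)-\theta^*=M\mu[Zf_h(\theta^{*T}Z)]+M(\hat\mu-\mu)[Z\bar W]+\Delta, \tag{8}
$$
*where $\hat\mu$ and $\bar W$ belong to the last step. The first term has norm at most $Ch^\beta$. For $2\le x\le D$,*
$$
\|v^T(\hat\mu-\mu)[Z\bar W]\|_x\le C\sqrt{\frac{x}{nh}},\qquad
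\|v^T\Delta\|_x\le C\Big\{\frac{r^{\beta+1}}h+H^{\alpha/2}\Big(h^\beta+\sqrt{\frac x{nh}}\Big)\Big\}. \tag{9}
$$
*Moreover,*
$$
\big\|v^T(\hat\mu-\mu)[Z\{\bar W-K_h(\theta^{*T}Z-U)\}]\big\|_2\le C\,\frac{H+\sqrt{r/h}}{\sqrt{nh}}. \tag{10}
$$

*Proof.* The bound on the first term follows from (4) and $\nabla F(\theta^*)=0$. For $g\in[r,H]$, put
$$
\sigma(g)=\sqrt{\frac D{ng}}=r\sqrt{H/g},\qquad\eta_q(g)=g^\beta+\sqrt{\frac x{ng}}+rH^{q\alpha/2}.
$$
The definitions give
$$
r\le\sigma(g)\le H,\qquad h\le g_i\le H,\qquad g_I\le2h,\qquad\sigma(g_i)\le\sqrt{rb_i}\le b_i. \tag{11}
$$

We prove by induction on $q\le Q$ that, for each fixed $\lambda\ge1$,
$$
\|v^T\{\xi_q(g)-\delta\}\|_x\le C_\lambda\eta_q(g)\qquad(r\le g\le H,\ 2\le x\le\lambda D). \tag{12}
$$
For $q=0$ this follows from (7). Assume it for $q-1$ and every $\lambda$. Constants in the induction step may depend on $\lambda$. By (2), for every fixed $\lambda$,
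$$
\big\|\,\|\xi^{(m)}(g)\|\,\big\|_{\lambda D}\le C\sigma(g). \tag{13}
$$

*Step 1: truncation and sampling error.* Put
$$
P=\sum_{i=0}^I\sum_{j=1}^\ell\prod_{m=1}^j\frac{|Z^T\xi^{(m)}(g_i)|}{b_i},\qquad
\Xi=\sum_{i=0}^I\sum_{j=1}^\ell\prod_{m=1}^j\frac{\|\xi^{(m)}(g_i)\|}{b_i}.
$$
The factors in each product are independent. By (11) and (13), for every fixed $\lambda$,
$$
\|\Xi\|_{\lambda D}\le C\sum_i\sqrt{r/b_i}\le C\sqrt{r/h}. \tag{14}
$$
For each fixed integer $m\ge2$, Minkowski's inequality, (5) and $b_i\ge h$ give
$$
\mathbb E(|W|^m\mid Z)\le Ch^{1-m}(1+P)^m,\qquad\mathbb E(\{W-K_h(R)\}^2\mid Z)\le CP^2/h. \tag{15}
$$
Also, (C1) gives $\mathbb EP^m\le C\Xi^m$. It follows that
$$
\mathbb E|v^TZ(W-\bar W)|\le(hH)^{m-1}\mathbb E\{|v^TZ||W|^m\}\le CH^{m-1}(1+\Xi)^m.
$$
Take $m\ge\beta(\beta+1)+1$. By (14), the $L_x$ norm of this truncation bias is at most $Cr^{\beta+1}$.

For all integers $m\ge2$, with a constant independent of $m$,
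$$
\mathbb E|v^TZ\bar W|^m\le(hH)^{2-m}\mathbb E\{|v^TZ|^mW^2\}\le C^mm!\,(hH)^{2-m}(1+\Xi)^2/h.
$$
Apply (3) conditionally on the copies, and then use (14). This gives
$$
\|v^T(\hat\mu-\mu)[Z\bar W]\|_x\le C\Big\{\sqrt{\frac x{nh}}+\frac{x}{nhH}\Big\}\le C\sqrt{\frac x{nh}},
$$
because $\sqrt{x/(nh)}\le\sqrt\lambda\,\sigma(h)\le\sqrt\lambda\,H$.

*Step 2: the conditional mean.* Define vector-valued multilinear maps
$$
T_b^j[y_1,\dots,y_j]=\frac1{j!}\,\mu\Big[Zf_b^{(j)}(\tilde\theta^TZ)\prod_{m\le j}Z^Ty_m\Big].
$$
For $1\le j\le\ell$, (4) and (6) imply
$$
\|T_b^j-T_{2b}^j\|\le Cb^{\beta-j},\qquad\|T_{b_I}^j\|\le C(1+H^{\beta-j}),\qquad\|T_{b_I}^1+V\|\le CH^\alpha. \tag{16}
$$
If every $\xi^{(m)}(g_i)$ in $\mu[ZW]$ is replaced by $\delta$, the sum over $i$ telescopes to $\sum_{j=0}^\ell T_h^j[\delta,\dots,\delta]$. By Taylor's theorem and (4), this differs from $\mu[Zf_h(\theta^{*T}Z)]$ by at most
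$$Ch^\beta(r/h)^{\ell+1}\le Cr^{\beta+1}/h.$$

It remains to bound the effect of these replacements. Any deterministic real $j$-linear form $T$, with $j\le\ell$, satisfies
$$
\big\|T[\xi^{(1)}(g),\dots,\xi^{(j)}(g)]-T[\delta,\dots,\delta]\big\|_x\le C\|T\|\,\eta_{q-1}(g)\,\sigma(g)^{j-1}. \tag{17}
$$
To see this, replace the arguments one at a time. In each difference, condition on the other copies and apply (12). Then use independence, (13) and $\|\delta\|\le C\sigma(g)$.

We have $\eta_{q-1}(g_i)\le(Hr/b_i)^\beta+\eta_{q-1}(h)$. By (11), (16) and (17), the terms with $i<I$ therefore contribute at most
$$
C\sum_{i<I}b_i^{\beta-1}\eta_{q-1}(g_i)\le C\{r^{\beta+1}/h+H^{\beta-1}\eta_{q-1}(h)\}.
$$
The terms with $i=I$ and $j\ge2$ contribute at most $CH^\alpha\eta_{q-1}(h)$. The term with $i=I$ and $j=1$ combines with the leading term of $\xi_q(h)-\delta$ to give
$$(\mathrm{Id}+MT^1_{b_I})\{\xi^{(1)}(g_I)-\delta\}.$$
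The matrix here has norm at most $CH^{\alpha/2}$, by (7) and (16).

Thus $\xi_q(h)-\delta$ has the form of the right side of (8), with
$$\|v^T\Delta\|_x\le C\{r^{\beta+1}/h+H^{\alpha/2}\eta_{q-1}(h)\}.$$
Since $r^{\beta+1}/h\le h^\beta$, this completes the induction. For $q=Q$ we have $rH^{(Q-1)\alpha/2}\le r^\beta\le h^\beta$, which gives (9).

*Step 3: proof of (10).* Split $\bar W-K_h(\theta^{*T}Z-U)$ into
$$\bar W-W,\qquad W-K_h(R),\qquad K_h(R)-K_h(R+\delta^TZ).$$
After multiplication by $v^TZ$, their second moments under $\mathbb E$ are at most
$$CH^2(1+\Xi)^4/h,\qquad C\Xi^2/h,\qquad Cr^2/h^3.$$
The first bound uses $(\bar W-W)^2\le(hH)^2W^4$ and (15). The second uses (15). The third uses $\int\{K_h(u+y)-K_h(u)\}^2du\le Cy^2/h^3$. Average over the copies using (14), and compute the variance of the empirical mean. ∎

### C. Proof of Theorem 1

Apply Lemma 2 with $x=t$, followed by (2) on the coordinates in $J$ and Markov's inequality. With probability at least $1-e^{-t}$,
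$$
\big\|\{\hat\theta(h)-\theta^*-M\mu[Zf_h(\theta^{*T}Z)]\}_J\big\|\le C\Big\{\frac{r^{\beta+1}}h+H^{\alpha/2}h^\beta+\sqrt{\frac t{nh}}\Big\}. \tag{18}
$$
If $\Gamma\le\Gamma_*$, then $h\asymp(t/n)^{1/(2\beta+1)}$. The total error is then at most $C(t/n)^\gamma$, as required.

Now let $\Gamma>\Gamma_*$. We will choose $C_*\ge1$ first and $c_*\le1$ next. Finally we take $\Gamma_*$ so large that $N\ge C_*^2$. Put
$$\epsilon_*=r^\beta N^{-\beta/2}.$$
Then $\epsilon_*\le C\psi(D,t)$, so it suffices to bound the error by $C\epsilon_*$.

Since $\Gamma\le D/t$, we have $N\le\min(D,\log n)$. The assumption on $D$ gives $H^\alpha\le N^{-\beta(\beta+1)}$. Consequently,
$$
b\le r\le r\sqrt N\le h\le H,\qquad H^{\alpha/2}h^\beta\le\epsilon_*,\qquad r^{\beta+1}/h=\epsilon_*,\qquad\sqrt{t/(nr)}=r^\beta\Gamma^{-1/2}.
$$
The right side of (18) is thus at most $C\epsilon_*$.

Put $\varphi=f_h-f_b$ and $\mathcal B=\mu[Z\varphi(\theta^{*T}Z)]$. We have $\|\mu[Zf_b(\theta^{*T}Z)]\|\le Cb^\beta\le C\epsilon_*$. It is therefore enough to show that $M$ times the last empirical mean of Stage 3 is within $C\epsilon_*$ of $M\mathcal B$ on the coordinates $J$.

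*Step 1: polynomial approximation.* Let $\delta_l=M\mu[ZK^{[l]}(R)]$. By (4), (6) and (7),
$$
\|\delta_l\|\le Cr2^{-l\beta},\qquad\sum_{l\ge1}\delta_l=M\nabla F(\tilde\theta),\qquad\Big\|\sum_{l\ge1}\delta_l-\delta\Big\|\le CH^{\alpha/2}r.
$$
Since $|\varphi'|\le Ch^{\beta-1}$, replacing $\theta^*$ by $\tilde\theta+\sum_l\delta_l$ changes $\mathcal B$ by at most $C\epsilon_*$.

A bounded function with Fourier transform supported in $[-1/b,1/b]$ is entire, and the supremum of its $j$th derivative is at most $b^{-j}$ times its own supremum. This is Bernstein's inequality for band-limited functions. It gives $|\varphi^{(j)}|\le Ch^\beta b^{-j}$ for all $j$, with $C$ independent of $j$.

Expand $\varphi$ at $\tilde\theta^TZ$ and multiply out the powers of $\sum_lZ^T\delta_l$. The terms indexed by $\mathcal L$ give
$$
\mathcal B_N=\sum_{\mathcal L}\frac1{j!}\,\mu\Big[Z\varphi^{(j)}(\tilde\theta^TZ)\prod_{i\le j}Z^T\delta_{l_i}\Big].
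$$
Every omitted sequence satisfies $2^{-N}\prod_i2^{l_i}\ge1$. The absolute values of the omitted terms therefore sum to at most
$$
Ch^\beta2^{-N}e^{Y/b},\qquad Y=\sum_{l\ge1}2^l|Z^T\delta_l|.
$$
Because $\beta>1$, the variable $Y$ has sub-Gaussian norm at most $Cr$. Hence
$$(\mathbb Ee^{2Y/b})^{1/2}\le Ce^{CN/C_*^2}\le C2^{N/2}$$
when $C_*$ is large enough. We conclude that
$$\|\mathcal B-\mathcal B_N\|\le C\epsilon_*+Ch^\beta2^{-N/2}\le C\epsilon_*.$$

*Step 2: the size of the estimated products.* Put
$$\varsigma_l=2^lr\sqrt N,\qquad\zeta_l^{(i)}=(\hat\delta^{(i)}_l-\delta_l)/\varsigma_l.$$
Every sequence in $\mathcal L$ satisfies
$$
\frac{b^{-j}}{j!}\prod_{i\le j}\varsigma_{l_i}\le2^N\frac{N^j}{j!}\le(2e)^N. \tag{19}
$$
By (5), $\mathbb E|2^{-l}v^TMZK^{[l]}(R)|^m\le C^mm!H^{1-m}$. Each part of the fold has order $n/N$ subjects in each group. For a unit vector $y\in\mathbb R^j$, we may therefore apply (3) to $\sum_iy_iv^T\zeta^{(i)}_{l_i}$ with
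$$
A_1^2=\frac C{nr^2H}=\frac CD,\qquad A_2=\frac{C\sqrt N}{nrH}\le\frac CD.
$$
For $1\le x\le7D$ this gives
$$
\mathbb P\Big\{\Big|\sum_{i\le j}y_iv^T\zeta^{(i)}_{l_i}\Big|>C\sqrt{x/D}\Big\}\le2e^{-x}. \tag{20}
$$
Take $x=7D$ and a union bound over $\mathcal L$ and the two nets, which involves at most $2^N9^{d+N}$ events. We obtain an event $\mathcal E$, of probability at least $1-2e^{-D}$, on which all matrices $(\zeta^{(1)}_{l_1},\dots,\zeta^{(j)}_{l_j})$ have operator norm at most $C$.

The matrix with columns $\delta_{l_i}/\varsigma_{l_i}$ has bounded Frobenius norm. Form a matrix $A$ by taking any nonempty subset of the indices $i\le j$ and, for each, either $\delta_{l_i}/\varsigma_{l_i}$ or $\hat\delta^{(i)}_{l_i}/\varsigma_{l_i}$ as a column. On $\mathcal E$ we then have $\|A\|\le C$.

If $A$ has $m$ columns, the arithmetic–geometric mean inequality gives $\prod_i|(A^TZ)_i|\le(\|A^TZ\|/\sqrt m)^m$. By (2) and (C1), $(\mathbb E\|A^TZ\|^{4m})^{1/(4m)}\le C\sqrt m$. Therefore
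$$
\Big(\mathbb E\prod_i|(A^TZ)_i|^4\Big)^{1/4}\le C^N\qquad\text{on }\mathcal E. \tag{21}
$$

*Step 3: the error from estimating the $\delta_l$.* Fix $v$. In $v^T(\mu[ZW^\sharp]-\mathcal B_N)$, replace estimates by their means one at a time. This gives at most $N2^N$ terms of the form $u^T\zeta^{(i)}_{l_i}$, where the vector $u$ is independent of part $i$. By (19) and (21), $\|u\|\le h^\beta e^{CN}$ on $\mathcal E$.

For each term, condition on $u$ and apply (20) with $x=3t+2N$ and $y$ a coordinate vector. On $\mathcal E$, outside an event of probability at most $2e^{-3t}$,
$$
|v^T(\mu[ZW^\sharp]-\mathcal B_N)|\le h^\beta e^{CN}\sqrt{t/D}\le r^\beta e^{CN}\Gamma^{-1/2}.
$$

*Step 4: the last empirical mean.* Plancherel's identity gives $\int\{(K_h-K_b)^{(j)}\}^2\le Cb^{-2j-1}$, with $C$ independent of $j$. By (19) and (21), on $\mathcal E$ we have
$$\mathbb E\{(W^\sharp)^2\mid Z\}\le P_\sharp(Z)^2/b,\qquad(\mathbb EP_\sharp^4)^{1/4}\le e^{CN}.$$
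Put $\tau=\sqrt{n/(tb)}$. In direction $v$, truncation at $\tau$ causes a bias of at most $e^{CN}/(b\tau)$. For the truncated mean, apply (3) conditionally with $A_1^2=e^{CN}/(nb)$, $A_2=C\tau/n$ and $x=3t$. With conditional probability at least $1-2e^{-3t}$, the bias and the deviation together are at most
$$e^{CN}\sqrt{t/(nb)}\le r^\beta e^{CN}\Gamma^{-1/2}.$$

The constants in these exponents do not depend on $c_*$. Choose $c_*$ so that $e^{CN}\le\Gamma^{1/4}$. The errors in Steps 3 and 4 are then at most $r^\beta\Gamma^{-1/4}\le C\epsilon_*$.

Finally, apply these bounds in the directions $M^Tv$, where $v$ ranges over a $1/2$-net of unit vectors supported on $J$. The net has at most $5^t$ points, and $5^te^{-3t}\le e^{-t}$. Adding the probabilities that (7), (18) or $\mathcal E$ fails completes the proof. ∎

### D. Proof of Theorem 2

The sequence $t_j$ increases, $t_j/j$ decreases, and $t_j\ge j$. Every comparison therefore has
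$$D\le2\bar s+1+6t_{\bar s}\le9t_{\bar s}.$$
So Theorem 1 applies whenever one of the two panels is $S$.

Write $\Psi(u)=1+u^\gamma\log^{-\beta/2}(e+u)$, so that
$$\psi(s,t)=(t/n)^\gamma\,\Psi(s^\beta n^{1-\beta}/t).$$
The function $\Psi$ is continuous, at least one, and eventually increasing. It also satisfies $\Psi(2u)\le2\Psi(u)$. Hence $u'\le C(1+u)$ implies $\Psi(u')\le C'\Psi(u)$.

Compare $S$ with a candidate at distance $j\ge k$. Then $D\le s+5t_j$ and $t_j\le n$, so
$$D^\beta n^{1-\beta}/(3t_j)\le C(1+s^\beta n^{1-\beta}/t_k).$$
Since $t_j/t_k\le j/k$ and $\gamma<1/2$, the threshold of this comparison satisfies
$$
\tau:=C_0\psi(D,3t_j)\le C\sqrt{j/k}\,\psi(s,t_k)=C\sqrt j\,a_k.
$$
Except with probability $Ce^{-3t_j}$, the estimation error on $J=A\setminus B$ is at most $\tau$. There are two cases.

- If $S=B$, then $\theta_J^*=0$, so $S$ wins.
- If $S=A$, then $|J|\ge j/2$. Thus $\|\theta_J^*\|\ge a\sqrt{j/2}>2\tau$ for $C_1$ large, and $S$ wins again.

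At most $\binom pj\le e^{t_j}$ candidates lie at distance $j$ from $S$. Therefore $S$ beats all candidates at distance at least $k$, except with probability
$$
C\sum_{j\ge k}e^{-2t_j}\le Ce^{-t_k}\sum_{j\ge1}e^{-j}\le Ce^{-t_k}.
$$
When it does, $\mathcal D(\hat S)\le\mathcal D(S)<k$. If $|\hat S\triangle S|\ge k$, then $S$ would beat $\hat S$ and force $\mathcal D(\hat S)\ge k$, a contradiction. ∎

### E. Proof of Theorem 3

We perturb the healthy density so that the decision boundary moves in a direction that cannot be learned accurately. We then add to the diseased density an oscillation whose phase follows this boundary. The oscillation creates new nonzero coefficients, but it nearly cancels when averaged over the unknown direction.

Notation in this section is local. Put
$$
t=t_k,\qquad H=(s/n)^{1/(2\beta+1)},\qquad r=H^\beta,\qquad\Gamma=nr^{2\beta+1}/t,\qquad\bar b=\max\{r,(t/n)^{1/(2\beta+1)}\}.
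$$
Both $H$ and $\bar b$ are at most one. Let $\epsilon>0$ be a small constant. The constants $c,C$ depend only on $(\beta,\pi)$, and not on $\epsilon$.

*Step 1: a base model and its perturbations.* In both groups, let $Z_1,\dots,Z_p$ be independent standard normal variables. Let $U$ be independent of $Z$. Its densities $q_0$ and $q_1$ in the two groups are those of $\mathcal N(u_0,1)$ and $\mathcal N(u_0+1,1)$, where $u_0=\log\{\pi/(1-\pi)\}-1/2$. Then
$$
(1-\pi)q_0(u)-\pi q_1(u)=(1-\pi)q_0(u)(1-e^u).
$$
Put $c_\pi=(1-\pi)q_0(0)$. The criterion $F^\circ$ of this model satisfies
$$
F^\circ(0)-F^\circ(\theta)\ge c\,\mathbb E\min\{(\theta^TZ)^2,1\}\ge c\min(\|\theta\|^2,1),\qquad\|\nabla^2F^\circ(\theta)+c_\pi\mathrm{Id}\|\le C\|\theta\|.
$$

Add to $(1-\pi)q_0-\pi q_1$ a function $G(u,z)$, supported in $u\in[-1,3]$, with $|G|+|\partial_uG|\le C\epsilon$. This changes the criterion and its Hessian uniformly by at most $C\epsilon$. Choose a small fixed $\varrho\le1$, and then $\epsilon$ small. The new criterion $F$ satisfies
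$$
\|\nabla^2F(\theta)+c_\pi\mathrm{Id}\|\le c_\pi/4\quad(\|\theta\|\le\varrho),\qquad F(0)-F(\theta)\ge c\varrho^2\quad(\|\theta\|\ge\varrho).
$$
Thus $F$ has a unique maximizer $\theta^\dagger$, with $\|\theta^\dagger\|<\varrho$, and (C3) holds with a fixed $\kappa_0$.

For $\|\theta\|\le\varrho$ we have $\|\nabla F(\theta)-c_\pi(\theta^\dagger-\theta)\|\le c_\pi\|\theta^\dagger-\theta\|/4$. Hence, if $\nabla F(\theta)=yv$ with $y>0$ and $\|v\|=1$, then
$$
\frac{2y}{3c_\pi}\le v^T(\theta^\dagger-\theta)\le\|\theta^\dagger-\theta\|\le\frac{4y}{3c_\pi}. \tag{22}
$$

*Step 2: the family of models.* Put $m=\lfloor s/2\rfloor$. Let $\nu$ have independent, symmetric entries $\pm m^{-1/2}$ on $\{1,\dots,m\}$, and zeros elsewhere. Among the other biomarkers, fix $2k$ disjoint blocks of size $\lceil p/(4k)\rceil$. Choose one position uniformly from each block, independently of one another and of $\nu$. Let $w$ equal $(2k)^{-1/2}$ at these positions and zero elsewhere.

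Fix a smooth function $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Define
$$
G_\nu(u,z)=\epsilon r\sin(\nu^Tz)\{\chi(u/H)-\chi((u-2)/H)\}.
$$
First use this perturbation alone. Then $\nabla F(0)=\epsilon re^{-1/2}\nu$. The criterion is invariant under all orthogonal maps fixing $\nu$ and the intercept vector $\mathbf e_0$. By uniqueness and (22), its maximizer has the form
$$
\theta_\nu=x_0\mathbf e_0+x_1\nu,\qquad c\epsilon r\le x_1\le\|\theta_\nu\|\le C\epsilon r\le r/4.
$$
By rotational invariance, $x_0$ and $x_1$ do not depend on $\nu$.

Set $b=\bar b$ if $\Gamma\le1$, and $b=x_1/\sqrt{2\log(e+\Gamma)}$ if $\Gamma>1$. In both cases $b\le\bar b$. Define
$$
O_\nu(u,z)=\chi(u/\bar b)\cos\{(u-\theta_\nu^Tz)/b\},\qquad
G_{\nu,w}(u,z)=\epsilon b^\beta\sin(w^Tz)\{O_\nu(u,z)-O_\nu(u-2,z)\}.
$$
Give the healthy group the conditional density $q_0+G_\nu/(1-\pi)$, and the diseased group the conditional density $q_1-G_{\nu,w}/\pi$.

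Both perturbations integrate to zero in $u$. For $j\le\ell$, their $j$th derivatives are bounded by $C\epsilon H^{\beta-j}$ and $C\epsilon b^{\beta-j}$ respectively. By interpolation, their $\beta$-Hölder norms are at most $C\epsilon$. For small $\epsilon$ we therefore have valid densities satisfying (C1) and (C2) with a fixed $L_0$. Step 1 applies with $G=G_\nu+G_{\nu,w}$.

The variable $w^TZ$ is independent of $Z-ww^TZ$, and $\theta_\nu$ is orthogonal to $w$. Hence the gradient of the resulting criterion at $\theta_\nu$ is
$$
\epsilon b^\beta e^{-1/2}\,\mathbb E\big[\chi(\theta_\nu^TZ/\bar b)-\chi\{(\theta_\nu^TZ-2)/\bar b\}\cos(2/b)\big]\,w.
$$
The integrand has absolute value at most one. It equals one when $|\theta_\nu^TZ|\le\bar b/2$, an event of probability at least $3/4$ by Markov's inequality. The expectation is thus at least $1/2$.

By invariance, the maximizer lies in the span of $\mathbf e_0$, $\nu$ and $w$. By (22), its coefficient on $w$ is at least $c\epsilon b^\beta$. In both cases for $\Gamma$, our choice of $b$ gives $b^\beta\ge c\epsilon^\beta\psi(s,t)$. The coefficients at the $2k$ chosen positions are therefore at least $c_1a_k$, where $c_1=c\epsilon^{\beta+1}$.

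Finally, replace $U$ by $U+(a+m^{-1/2})\sum_{j=1}^mZ_j$. This is a known bijection of the data, and it preserves (C1)–(C3). It makes each of the first $m$ coefficients at least $a$. All our models now belong to $\mathcal P(s,a)$, with
$$S=\{1,\dots,m\}\cup\operatorname{supp}(w).$$
Likelihood ratios can be computed before this shift.

*Step 3: products of likelihood ratios.* Let $\Lambda_\nu$ and $\Lambda_{\nu,w}$ be the likelihood ratios of the healthy and diseased samples with respect to the base model. Let $E^\circ$ denote expectation under that model. The base densities are bounded below on $[-1,3]$, so
$$
E^\circ\Lambda_\nu\Lambda_{\nu'}\le\exp(C\epsilon^2nH^{2\beta+1})=\exp(C\epsilon^2s).
$$
The product formula for cosines and the normal characteristic function give, for every $u$,
$$
\Big|\mathbb E\cos\frac{u-\theta_\nu^TZ}b\cos\frac{u-\theta_{\nu'}^TZ}b\Big|\le\exp\{-x_1^2(1-|\nu^T\nu'|)/b^2\}.
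$$
The two pieces of $G_{\nu,w}$ do not overlap, and $w^TZ$ is independent of both phases. Integrating over $u$ and taking the product over subjects, we obtain
$$
E^\circ\Lambda_{\nu,w}\Lambda_{\nu',w}\le\exp\big[C\epsilon^2nb^{2\beta}\bar b\,\exp\{-x_1^2(1-|\nu^T\nu'|)/b^2\}\big].
$$
If $\Gamma\le1$, then $nb^{2\beta}\bar b=t$. If $\Gamma>1$, then $nb^{2\beta}\bar b\le\Gamma t\le s$ and $\exp\{-x_1^2/(2b^2)\}\le1/\Gamma$. We now fix $\epsilon$ so small that
$$
E^\circ\Lambda_\nu\Lambda_{\nu'}\le e^{s/48},\qquad
E^\circ\Lambda_{\nu,w}\Lambda_{\nu',w}\le\begin{cases}e^{t/48},&|\nu^T\nu'|\le1/2,\\ e^{(s+t)/48},&\text{otherwise.}\end{cases} \tag{23}
$$
For independent draws $\nu$ and $\nu'$, Hoeffding's inequality gives
$$\mathbb P(|\nu^T\nu'|>1/2)\le2e^{-m/8}\le2e^{-s/24}.$$

*Step 4: a truncated second moment.* Let $\mathbb P_w$ be the law of the data averaged over $\nu$, and put $\bar\Lambda=E_\nu\Lambda_\nu$. Let $\mathbb Q$ have density $\bar\Lambda$ with respect to the base model. It does not depend on $w$. The event $\mathcal E=\{\bar\Lambda\ge e^{-t/16}\}$ involves only the healthy sample, so
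$$\mathbb P_w(\mathcal E^c)=E^\circ[\bar\Lambda\,\mathbb I_{\mathcal E^c}]\le e^{-t/16}.$$

The two samples are independent, and therefore
$$
E_{\mathbb Q}\Big[\Big(\frac{d\mathbb P_w}{d\mathbb Q}\Big)^2\mathbb I_{\mathcal E}\Big]
=E_{\nu,\nu'}\Big\{E^\circ\Big[\frac{\Lambda_\nu\Lambda_{\nu'}}{\bar\Lambda}\mathbb I_{\mathcal E}\Big]\,E^\circ[\Lambda_{\nu,w}\Lambda_{\nu',w}]\Big\}.
$$
For pairs with $|\nu^T\nu'|\le1/2$, use (23) and $E_{\nu,\nu'}E^\circ[\Lambda_\nu\Lambda_{\nu'}/\bar\Lambda]=1$. For the other pairs, use (23) and $1/\bar\Lambda\le e^{t/16}$ on $\mathcal E$. The second moment is then at most
$$
e^{t/48}+2e^{-s/24}\,e^{t/16}\,e^{s/48}\,e^{(s+t)/48}\le3e^{t/12}.
$$

A set at distance less than $k$ from $S$ must agree with $S$ on at least $k$ of the $2k$ blocks. For any fixed set, the probability of this over $w$ is at most
$$
\binom{2k}k\Big(\frac{4k}p\Big)^k\le\Big(\frac{16k}p\Big)^k\le e^{-t/4},
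$$
because $p/k\ge64$. By the Cauchy–Schwarz inequality, the average success probability of $\check S$ is at most
$$
e^{-t/16}+(3e^{t/12}e^{-t/4})^{1/2}\le3e^{-t/16}.
$$
At least one model in the family satisfies the same bound. ∎

### F. Proof of Theorem 4

Part (a) is Theorem 2 with $k=1$. Consequently, with probability tending to one, $\hat\theta$ equals the estimator computed with the deterministic panel $E=S$. It suffices to study that estimator, and no conditioning on $\{\hat S=S\}$ is needed.

For this panel, $D=|S|+1+\log n\to\infty$, $H\to0$ and $r/h\to0$. Also $nh\to\infty$, and $r\le h\le H$ for large $n$. By Lemma 1, (7) holds with probability tending to one for both halves.

Apply (8)–(10) with $x=2$, and use $h^\beta=O\{(nh)^{-1/2}\}$. Then replace $M$ by $V^{-1}$. Conditionally on the pilot, this replacement has $L_2$ error at most $CH^{\alpha/2}\{h^\beta+(nh)^{-1/2}\}$. Averaging the two halves gives
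$$
v^T(\hat\theta-\theta^*)=v^TV^{-1}\hat\mu_n[ZK_h(\theta^{*T}Z-U)]+o_p\{(nh)^{-1/2}\},
$$
where $\hat\mu_n$ uses the whole sample.

The leading term has mean $v^TB_h$, and $\|B_h\|\le Ch^\beta$ by (4) and (6). A change of variables shows that $nh$ times its variance is $v^TV^{-1}\Sigma V^{-1}v+o(1)$.

Conditions (C1) and (C2) give $\Sigma\preceq C\,\mathrm{Id}$. For a lower bound, note that for $0<y\le1$,
$$0\le f(u\pm y)\le f(u)\pm yf'(u)+Cy^{1+\alpha}.$$
Thus $|f'(u)|\le f(u)/y+Cy^\alpha$. Every unit vector $z$ therefore satisfies
$$
2\kappa\le z^TVz\le Cz^T\Sigma z/y+Cy^\alpha.
$$
A sufficiently small fixed $y$ gives $\Sigma\succeq c\,\mathrm{Id}$. Together with (6), this bounds the denominator in (b) away from zero and infinity.

Finally, by (5), the third absolute moment of $v^TV^{-1}ZK_h(\theta^{*T}Z-U)$ is at most $Ch^{-2}$ in either group. The Lyapunov ratio of the leading term is therefore $O\{(nh)^{-1/2}\}$, which tends to zero. Lyapunov's central limit theorem proves (b). ∎
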